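# Fairness in Streaming Submodular Maximization: A Proof by Reserved Seats

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary of a data stream is *fair* if the number of items it takes from each group lies between prescribed bounds. El Halabi, Mitrović, Norouzi-Fard, Tardos and Tarnawski showed that, for a monotone submodular objective, one pass suffices to find a $1/4$-approximate fair summary of size at most $k$. Their algorithm uses $O(k)$ memory, and $O(\log k)$ time and two oracle calls per item. Their proof goes through streaming maximization over general matroids. We ask: *does this theorem need matroids at all?* We prove it from the definition of submodularity, with an algorithm that keeps $k$ seats and offers each item the cheapest seat available to it. The same argument, with one more step, gives their non-monotone guarantee with less time and fewer oracle calls.

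## 1 Introduction

Submodular maximization is a standard way to choose a small summary of a large dataset. To keep a summary from neglecting or favoring a group, one can give each item a color $c$ and require between $\ell_c$ and $u_c$ items of that color. El Halabi et al. [1] gave the first streaming algorithms for this problem. Their main algorithmic theorem [1, Theorem 4.4] is the $1/4$-approximation described in the abstract.

Their proof has four parts:

1. A basis-exchange argument shows that the subsets of fair sets form a matroid.
2. The theorem of Chakrabarti and Kale [2], cited without proof, gives a $1/4$-approximation over this matroid.
3. Separately stored backup items restore the lower bounds.
4. A case analysis of the legal exchanges leads to a data structure with logarithmic update time.

Most of the difficulty is in the second part, which must charge the rejected items of an optimal solution to the output across a long sequence of exchanges.

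### 1.1 Our contribution

We change the algorithm so that rejected items can be charged to fixed objects, which we call *seats*. We reserve $\ell_c$ of the $k$ seats for color $c$ and leave the rest open. The *price* of a color is the weight of the lightest seat available to it. The charging argument then consists of two observations, each proved in one paragraph:

- Every fair set can be assigned to distinct available seats.
- Prices never fall.

**The monotone case.** We obtain [1, Theorem 4.4] with all of its resource bounds (Theorem 4.2). The whole proof is Appendix A, and it invokes no outside result. It needs no matroid, no chains of exchanges and no backup items.

**The non-monotone case.** The same two observations give the ratio $q/(3+2\sqrt2)$ of [1, Theorem 5.3], where $q$ is the excess ratio defined in Section 5. The cost per item drops from $O(k)$ time and $O(k)$ oracle calls to $O(\log k)$ time and two calls (Theorem 5.1). Seats also give a short proof of the black-box reductions of [1] (Theorem 5.2). The main proof uses neither addition. We do not revisit the space lower bound of [1].

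### 1.2 Additional related work

Variants of the swapping algorithm of [2] have been analyzed several times [3, 4, 5, 6, 7]. These analyses treat general matroids and rely on their exchange or span properties. For example, [7] records the exchanges in an acyclic digraph and applies a lemma of [5] to map the optimum injectively to its sinks. Such an analysis replaces at most the second of the four parts above.

We borrow several ideas:

- Recording marginal gains on arrival and swapping when the weight doubles come from [2]. Inequalities (1) and (2) in Appendix A are standard in that line of work.
- Non-decreasing thresholds are a familiar tool under cardinality and per-part budgets; see [4, Lemma 3.3] and [8].
- Reserved and open positions are standard in market design [9]. A similar split is used for online selection with quotas in [10].
- Lemma 3.2 is related to the color-by-color pairing that [1] uses for its offline greedy algorithm.
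- For non-monotone objectives we use the subsampling method and parameters of [5], the random backups of [1], and a sampling lemma of [11], which we reprove.

What we add is the seat rule, under which the threshold argument handles lower bounds, upper bounds and the global budget together.

Better ratios are known by more involved methods. Over matroids, Feldman et al. [12] reach about $0.3178$ for monotone objectives. Hajiaghayi, Mittal and Monemizadeh [13] show that this is optimal with memory near-linear in the rank, and they also improve the non-monotone ratio. Our aim is to simplify the proof, and we claim no better ratio.

## 2 Preliminaries

Let $V$ be a finite set and let $f:2^V\to\mathbb R_{\ge0}$ satisfy $f(\emptyset)=0$. Write $f(e\mid X)=f(X+e)-f(X)$. We assume that $f$ is *submodular*: $f(e\mid X)\ge f(e\mid Y)$ whenever $X\subseteq Y$ and $e\notin Y$. It is *monotone* if all marginal gains are non-negative. For a function $w$ on elements, $w(X)$ means $\sum_{e\in X}w(e)$.

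**Fair submodular maximization.** The colors partition $V$ into $V_1,\dots,V_C$, and we write $X_c=X\cap V_c$. Given non-negative integers $k,\ell_c,u_c$, the feasible sets are

$$\mathcal F=\{X\subseteq V:\ |X|\le k,\ \ \ell_c\le|X_c|\le u_c\text{ for all }c\}.$$

As in [1], we assume $\mathcal F\neq\emptyset$. Hence $\sum_c\ell_c\le k$ and $\ell_c\le\min(u_c,|V_c|)$. The goal is to maximize $f$ over $\mathcal F$.

**Streams.** Each element arrives once, with its color, in an arbitrary order fixed in advance. The bounds are read-only input, and $f$ is accessed through a value oracle. Memory counts stored elements and numbers. Oracle calls are counted separately from time.

## 3 Warm-up: Seatings

We first express the constraints in terms of seats. Take $k$ seats and partition them into a set $R_c$ of $\ell_c$ *reserved* seats for each color $c$, and a set $P$ of $k-\sum_c\ell_c$ *open* seats.

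**Definition 3.1.** Place some elements on distinct seats, with only color $c$ allowed on $R_c$. Color $c$ *holds* the set $H_c$ consisting of $R_c$ and the open seats occupied by elements of color $c$. The placement is a *seating* if $|H_c|\le u_c$ for every $c$. Color $c$ is *full* if $|H_c|=u_c$. The seats *available* to $c$ are

$$N_c=\begin{cases}H_c&\text{if $c$ is full},\\ R_c\cup P&\text{otherwise.}\end{cases}$$

The empty placement is a seating. Putting an element of color $c$ on a seat of $N_c$, and discarding any previous occupant, turns a seating into a seating. If no reserved seat is empty, the seated elements form a feasible set.

However the seats are occupied, the available ones have room for any feasible solution.

**Lemma 3.2.** *For every seating and every $O\in\mathcal F$, there is an injection $\varphi$ from $O$ to the seats such that $\varphi(O_c)\subseteq N_c$ for all $c$.*

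The proof is in Appendix A.1.

## 4 Monotone Streaming Algorithm

Each element receives a weight on arrival: its marginal gain over the elements seated at that moment. This weight is never updated. The weight $w(s)$ of a seat $s$ is the weight of its occupant, or $0$ if it is empty. The *price* of color $c$ is

$$p_c=\min_{s\in N_c}w(s),\qquad\text{with }\min\emptyset=\infty.$$

An element is accepted if its weight is at least twice the price of its color.

> **Algorithm 1: Fair-Seats**
>
> Start with all seats empty. Let $S$ denote the set of currently seated elements.
>
> For each arriving element $e$, of color $c$:
>
> 1. Set $w(e)\leftarrow f(e\mid S)$.
> 2. If $w(e)\ge2p_c$, put $e$ on a lightest seat of $N_c$ and discard any previous occupant. Break ties in favor of an empty reserved seat.
>
> Return $S$.

The set $N_c$ changes over time, but it never gains a seat cheaper than the current price.

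**Lemma 4.1.** *During Fair-Seats, no price decreases.*

The two lemmas give the main theorem. Lemma 4.1 is proved in Appendix A.2 and the theorem in Appendix A.3.

**Theorem 4.2 (Streaming monotone; [1, Theorem 4.4]).** *For monotone $f$, Fair-Seats returns a set $S\in\mathcal F$ with $f(S)\ge\frac14\max_{O\in\mathcal F}f(O)$. It is deterministic, makes one pass and uses $O(k)$ memory. Each element costs $O(\log k)$ time and two oracle calls.*

Fair-Seats differs from the algorithm of [1]. Take $k=2$, one seat reserved for red, one open seat, and upper bounds equal to $2$. Let $f$ be additive, and let the stream consist of red elements of values $1$ and $10$ followed by a blue element of value $20$. The algorithm of [1] keeps $10$ and $20$, whereas Fair-Seats keeps $1$ and $20$. So our solution need not be a heaviest feasible subset of the accepted elements. The ratio $1/4$ does not require that invariant, and we never have to establish it.

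## 5 Non-monotone Streaming Case

Without monotonicity, elements added to meet the lower bounds can destroy value. El Halabi et al. measure this effect by the *excess ratio*

$$q=1-\max_{c:\,V_c\ne\emptyset}\frac{\ell_c}{|V_c|}.$$

We use their random backups and the subsampling of [5]. The analysis of subsampling also charges the *accepted* elements of the optimum to seats. To allow this, we keep the heaviest seated elements of each color on its reserved seats.

> **Algorithm 2: Fair-Sample-Seats**
>
> Let $\beta=1+\sqrt2$ and $\pi=1/(1+\beta)$. Start with all seats empty.
>
> For each arriving element $e$, of color $c$:
>
> 1. Set $w(e)\leftarrow f(e\mid S)$.
> 2. If $w(e)\ge\beta p_c$, then with probability $\pi$ seat $e$ as in Algorithm 1.
> 3. If $e$ took an open seat and is heavier than some occupant of $R_c$, let $e$ trade seats with the lightest occupant of $R_c$.
>
> Independently, keep a uniformly random $\ell_c$-subset $B_c$ of each $V_c$ by reservoir sampling. At the end, for each color with $|S_c|<\ell_c$, add $\ell_c-|S_c|$ elements of $B_c\setminus S$ to $S$. Return the resulting set $S^+$.

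**Theorem 5.1 (Streaming non-monotone).** *Fair-Sample-Seats returns $S^+\in\mathcal F$ with*

$$\mathbb E f(S^+)\ge\frac{q}{3+2\sqrt2}\,\max_{O\in\mathcal F}f(O).$$

*It uses $O(k)$ memory, and each element costs $O(\log k)$ time and two oracle calls.*

The constant $3+2\sqrt2$ is the one abbreviated to $5.82$ in [1]. The proof is in Appendix B.

### 5.1 The black-box reductions

Counting seats also recovers the reductions of [1], through which other matroid algorithms apply to the fair problem.

**Theorem 5.2 ([1, Theorems 4.2 and 5.2]).** *A streaming $\alpha$-approximation for submodular maximization over a matroid yields one over $\mathcal F$, with $O(k)$ extra memory and no extra oracle calls. The ratio is $\alpha$ for monotone objectives, and $q\alpha$ in expectation for non-monotone objectives.*

The proof is in Appendix C.

## 6 Conclusion

Fair streaming maximization admits essentially the same analysis as a single cardinality constraint. Reserved seats enforce the lower bounds, and the availability rule enforces the upper bounds. Because prices never fall, the optimum needs to be compared with the algorithm's seats only once, at the end of the stream.

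## A Monotone Streaming: Proofs

### A.1 Proof of Lemma 3.2

For each color $c$, send $\ell_c$ elements of $O_c$ to $R_c$. At most $|P|$ elements of $O$ remain. A full color $c$ has at most $u_c-\ell_c$ remaining elements and holds exactly $u_c-\ell_c$ open seats, so send them there. Different colors hold disjoint sets of seats. Every open seat is available to the colors that are not full, so send their remaining elements to any unused open seats. ∎

### A.2 Proof of Lemma 4.1

No seat ever gets lighter, so $p_c$ could fall only when $N_c$ gains seats. This happens only when $c$ is full and loses an open seat $s$ to another color $d$. Since $d$ did not hold $s$, it was not full, and all open seats were available to it. Thus $s$ was a lightest open seat. The seats that $N_c$ gains are open, so each weighs at least what $s$ did. That weight was at least the old price $p_c$, because $s$ belonged to $N_c$. ∎

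### A.3 Proof of Theorem 4.2

**Feasibility.** Weights are non-negative, so the first $\ell_c$ elements of color $c$ are accepted and fill $R_c$. An occupied seat never becomes empty. Hence the final set $S$ lies in $\mathcal F$.

**Approximation.** Fix $O\in\mathcal F$, and let $A$ be the set of all elements ever seated. For a set $X$, let $X_{<e}$ consist of its elements that arrive before $e$, so that $f(X)=\sum_{e\in X}f(e\mid X_{<e})$. The set seated when $e$ arrives contains $S_{<e}$ and is contained in $(A\cup O)_{<e}$. Submodularity therefore gives

$$w(S)\le f(S)\qquad\text{and}\qquad f(A\cup O)\le w(A)+w(O\setminus A).\tag{1}$$

Accepting an element $e$ of color $c$ raises the total weight of the seats by $w(e)-p_c\ge w(e)/2$. Hence

$$w(A)\le2w(S).\tag{2}$$

Apply Lemma 3.2 to the final seating. A rejected element $o\in O_c$ weighs less than twice the price of $c$ at its arrival. By Lemma 4.1, that price is at most the final price of $c$, which is at most the final weight of $\varphi(o)$. Since $\varphi$ is injective,

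$$w(O\setminus A)\le2w(S).\tag{3}$$

By monotonicity and (1)–(3),

$$f(O)\le f(A\cup O)\le4w(S)\le4f(S).$$

**Resources.** Computing $w(e)$ takes two oracle calls. Keep two balanced search trees, each with at most $k$ nodes. The first contains the open seats, ordered by weight. The second contains the held seats, ordered by holder and then by weight, with empty seats first among ties; it also stores subtree sizes. In $O(\log k)$ time they give $|H_c|$, a lightest seat of $H_c$ and a lightest seat of $P$. As $N_c$ is either $H_c$ or $H_c\cup P$, this determines the seat in Step 2, with ties resolved in favor of $H_c$. An acceptance changes one seat and so takes $O(1)$ tree updates. ∎

## B Non-monotone Streaming: Proofs

### B.1 Random backups

**Lemma B.1 ([11, Lemma 2.2]).** *Fix $Y\subseteq V$. If a random set $B$ contains each element with probability at most $\rho$, then $\mathbb E f(Y\cup B)\ge(1-\rho)f(Y)$.*

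*Proof.* List $V\setminus Y$ as $e_1,\dots,e_m$ so that $\rho_i=\Pr[e_i\in B]$ is non-increasing. Put $\rho_0=1$, $\rho_{m+1}=0$ and $Y_i=Y\cup\{e_1,\dots,e_i\}$. By submodularity,

$$f(Y\cup B)\ge f(Y)+\sum_{i:\,e_i\in B}f(e_i\mid Y_{i-1}).$$

The right side has expectation $\sum_{i=0}^m(\rho_i-\rho_{i+1})f(Y_i)\ge(1-\rho)f(Y)$. ∎

The next lemma is the backup argument of [1].

**Lemma B.2.** *Let $S$ be the set of elements of a seating, chosen independently of the sets $B_c$. Its completion $S^+$, as in Algorithm 2, is feasible and satisfies $\mathbb E f(S^+)\ge q\,\mathbb E f(S)$.*

*Proof.* There are enough backups because $|B_c\setminus S|\ge\ell_c-|S_c|$. We have $|S^+_c|=\max(|S_c|,\ell_c)\le|H_c|\le u_c$ and $\sum_c|H_c|\le k$, so $S^+\in\mathcal F$. Given $S$, each element is added with probability at most $1-q$. Now apply Lemma B.1. ∎

### B.2 Proof of Theorem 5.1

Seated elements have non-negative weight. By the tie-breaking rule, a color takes an open seat only when all its reserved seats are occupied. Step 3 maintains the following invariant:

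$(\ast)$ *An open seat held by $c$ is no heavier than any seat of $R_c$.*

Indeed, taking a reserved seat only raises its weight. Suppose instead that $e$ takes an open seat $s$, and let $m$ be the least weight in $R_c$ (infinite if $R_c=\emptyset$). After Step 3, seat $s$ weighs $\min(w(e),m)$. The other open seats held by $c$ still weigh at most $m$, and every seat of $R_c$ weighs at least $m$. This proves $(\ast)$.

The old weight of $s$ was $p_c\le\min(w(e),m)$, so processing an element makes no seat lighter. A trade changes no set $H_c$. The proof of Lemma 4.1 therefore still applies, and prices never fall from one arrival to the next.

Fix $O\in\mathcal F$. Let $A$ be the set of elements ever seated and let $S$ be the final seated set. For $o\in O_c$, define $v(o)=w(o)$ if $o\in A$, and let $v(o)$ be the final price of $c$ otherwise. Note that $v\ge0$.

**Claim B.3.** $v(O)\le w(S)$.

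*Proof.* An evicted element of color $c$ weighs at most $p_c$ just before its eviction. This is immediate if the newcomer also has color $c$. Otherwise the evicted element sat on a lightest open seat, and by $(\ast)$ no seat of $R_c$ was lighter. Consequently, for every $o\in O_c\setminus S$, the value $v(o)$ is at most the final price of $c$.

Now build $\varphi$ for the final seating as in Appendix A.1, making two specific choices:

- Among the $\ell_c$ elements sent to $R_c$, include all elements of $O$ already seated there, and let them keep their seats.
- Let the elements of $O\cap S$ that are not sent to reserved seats keep their open seats.

The rest of the construction is unaffected, since these open seats are held by their occupants' colors. Each $o\in O\cap S$ either keeps its seat or moves from an open seat to a reserved seat, which is no lighter by $(\ast)$. Each $o\in O\setminus S$ goes to an available seat. Thus $v(o)\le w(\varphi(o))$ for every $o\in O$, and summing proves the claim. ∎

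Next we show that, for each $o\in O_c$,

$$\mathbb E\big[w(o)\mathbf 1_{o\notin A}\big]\le\beta\,\mathbb E\,v(o).\tag{4}$$

Condition on the run before $o$ arrives, which fixes $w(o)$ and the current price $p_c$. If $w(o)<\beta p_c$, then $o\notin A$ and $w(o)\le\beta v(o)$. Otherwise $o$ is accepted with probability $\pi$. The left side is then $(1-\pi)w(o)=\beta\pi w(o)$, while $\mathbb E\,v(o)\ge\pi w(o)$. This proves (4).

Summing (4) and using Claim B.3 gives $\mathbb E\,w(O\setminus A)\le\beta\,\mathbb E\,w(S)$. The argument for (2) now gives $w(A)\le\frac{\beta}{\beta-1}w(S)$. The inequalities (1) still hold, as they did not use monotonicity. Each element lies in $A$ with probability at most $\pi$, so Lemma B.1 yields

$$\frac{\beta}{\beta+1}\,f(O)\le\mathbb E f(A\cup O)\le\Big(\frac{\beta}{\beta-1}+\beta\Big)\mathbb E f(S).$$

Therefore

$$f(O)\le\frac{\beta(\beta+1)}{\beta-1}\,\mathbb E f(S)=(3+2\sqrt2)\,\mathbb E f(S).$$

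Lemma B.2 gives feasibility and the remaining factor $q$.

For Step 3, keep a third search tree containing the reserved seats, ordered by color and weight. Each arrival changes at most two seats. The reservoirs hold $\sum_c\ell_c\le k$ elements and one counter for each color with $\ell_c>0$. The resource bounds follow as in Appendix A.3. ∎

## C Proof of Theorem 5.2

Let $\mathcal M$ be the family of sets that can be seated. By filling reserved seats first, we see that $X\in\mathcal M$ exactly when

$$|X_c|\le u_c\ \text{ for all }c\qquad\text{and}\qquad\sum_c\max(|X_c|-\ell_c,0)\le|P|.$$

So membership is easy to test, $\mathcal M$ contains $\mathcal F$, and $\mathcal M$ is closed under taking subsets.

To show that $\mathcal M$ is a matroid, take $X,Y\in\mathcal M$ with $|X|<|Y|$. We need some $e\in Y\setminus X$ with $X+e\in\mathcal M$. Seat each of the two sets, filling reserved seats first.

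- If $Y$ uses more seats of some $R_c$ than $X$ does, then an element of $Y_c\setminus X$ can join $X$ on a free seat of $R_c$.
- Otherwise $Y$ uses more open seats than $X$, so $X$ leaves an open seat free. Choose a color with $|X_c|<|Y_c|\le u_c$ and add an element of $Y_c\setminus X$.

Run the given algorithm over $\mathcal M$, and complete its output with backups as in Algorithm 2. For non-monotone $f$, Lemma B.2 gives the ratio $q\alpha$. For monotone $f$, completion cannot lower the value, so the ratio is $\alpha$, and $B_c$ may simply be the first $\ell_c$ elements of color $c$. ∎
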